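# ON THE RESIDUAL DEGREES OF FREEDOM OF A CONVEX MODEL

Claude

*Autonomous unpublished manuscript*

A normal vector with covariance $\sigma^2I_n$ is observed, its mean is restricted to an arbitrary closed convex set, and $\sigma^2$ is known to within a factor of two. Let $D$ be the divergence of the least squares estimator. It is shown that $\sigma^2$ has a uniformly consistent estimator if and only if the least expected value of $n-D$ tends to infinity at every noise level. The minimax rate is then determined for every such set, up to powers of $\log n$. For estimators that must avoid underestimation even when the restriction is false, the rate is $\nu^{-1/2}$, where $\nu$ is an integer that reduces to the residual degrees of freedom in a linear model. This rate is attained by refitting a selected linear model. Without that requirement the rate can be polynomially faster, and a second formula is derived for it. For monotone regression with range at most $V$, $1\le V\le n$, both rates are $n^{-1/2}+(V/n)^{4/3}$, up to logarithms.

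**1. Introduction.** A regression problem with fixed design and normal errors may be written as

$$y=\theta+\sigma\varepsilon,\tag{1}$$

where $\varepsilon$ is standard normal in $\mathbb R^n$. A restriction such as monotonicity or convexity places $\theta$ in a nonempty closed convex set $\Omega$, and the least squares estimator $\hat\theta$ is the projection of $y$ onto $\Omega$. Meyer and Woodroofe (2000) proposed $D=\sum_i\partial\hat\theta_i/\partial y_i$ as the dimension of such a model. Their main application was to estimating $\sigma^2$. They showed that $\|y-\hat\theta\|^2/n$ is consistent if $E(D)=o(n)$, and efficient if $E(D)=o(\sqrt n)$.

Much more is true for a linear model of dimension $p$. There $\sigma^2$ is estimable exactly when $n-p\to\infty$, the optimal error is of order $(n-p)^{-1/2}$, and the residual mean square attains it. Moreover, that estimator is biased upward if the model is wrong, so that it remains safe for calibrating confidence sets. The purpose of this paper is to find the analogues of these facts for an arbitrary $\Omega$.

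Suppose that $\sigma^2$ is known to within a factor of two, and choose units so that $1\le\sigma^2\le2$. Consider the requirements

$$P_{\sigma,\theta}\{\tilde\sigma^2>\sigma^2+t\}\le\tfrac14,\qquad P_{\sigma,\theta}\{\tilde\sigma^2<\sigma^2-t\}\le\tfrac14.\tag{2}$$

Let $e(\Omega)$ be the infimum of the $t$ for which some estimator, possibly randomized, satisfies (2) for all such $\sigma$ and all $\theta\in\Omega$. Define $e_+(\Omega)$ in the same way, but with the second requirement imposed for all $\theta\in\mathbb R^n$. Thus $e_+$ measures the accuracy on $\Omega$ of an upper confidence bound whose validity does not depend on the restriction.

Theorem 1 shows that $n-D$ decides exactly when $e$ and $e_+$ tend to zero, although least squares must be applied to a dilation of $\Omega$. The rates depend on a different feature of $\Omega$. Call a prior *hidden* if no function of $\theta$ can be predicted from $\theta+\varepsilon$ with $R^2>1/2$. Let $\nu$ be the largest $k$ such that the covariance of every hidden prior on $\Omega$ has $k$ eigenvalues at most $k^{-1/2}$. The main result, Theorem 2, is that $e_+$ equals $\nu^{-1/2}$ up to powers of $\log n$. The rate is attained by selecting a linear model with $\nu$ residual degrees of freedom from one part of the data and computing residuals from the other. Theorem 3 gives the corresponding formula for $e$. Neither symmetry nor boundedness of $\Omega$ is assumed. This matters for shape restrictions, since symmetrizing the monotone model changes its rate by a power of $n$. The formulas are variational, and the general selection rule comes from a minimax theorem. For monotone regression both are made explicit in Section 3.

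Earlier minimax rates for $\sigma^2$ concern particular classes. These include smooth functions [Wang, Brown, Cai and Levine (2008); Aronow and Lopatto (2026) for random designs], sparse vectors [Comminges, Collier, Ndaoud and Tsybakov (2021)] and bounded vectors [Kotekal (2024)]. The lower bounds are obtained from priors built for the class at hand, typically by matching moments. Shen (2026) treats a signal with a known distribution and asks which of its properties make the noise level estimable. For estimating $\theta$ itself, Neykov (2023) found the minimax rate on every bounded convex set. I know of no published counterpart for $\sigma^2$. Refitting after selection is due to Fan, Guo and Hao (2012) in sparse regression, and splitting by added noise is discussed by Rasines and Young (2023). Other borrowed ideas are credited where they are used.

**2. Convex models.** Throughout, $n\ge3$, and $c$ and $C$ are positive absolute constants whose values may change. The symbol $\|\cdot\|$ denotes the root sum of squares of the entries of a vector, matrix or tensor. Write $\gamma_s=N(0,sI)$ and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The letters $\varepsilon$ and $\xi$ denote standard normal vectors, independent of other variables unless the contrary is stated.

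Three standard facts are used repeatedly. First, Pinsker's inequality gives

$$\mathrm{TV}[N(0,A),N(0,B)]\le\|A-B\|\qquad\text{if }A,B\ge I.\tag{3}$$

Second, if $\pi_1$ is a prior on $\Omega$, $\pi_0$ is any prior and $0<t\le1$, then

$$\mathrm{TV}(\pi_1*\gamma_1,\pi_0*\gamma_{1+t})<\tfrac12\quad\text{implies}\quad e_+(\Omega)\ge t/2.\tag{4}$$

The same holds for $e(\Omega)$ if $\pi_0$ is also supported on $\Omega$. Third, an observation $y\sim N(x,sI)$ can be *split* into $M$ independent $N(x,MsI)$ observations, namely $y+\sqrt{Ms}\,(\xi_i-\bar\xi)$, $i\le M$.

*Consistency.* For $r>0$, let

$$\mathrm{df}(r)=\inf_{\theta\in\Omega}E_{r,\theta}(n-D),\qquad N(r)=r^{-2}\inf_{\theta\in\Omega}E_{r,\theta}\|y-\hat\theta\|^2.$$

If $\theta\in\Omega$, then $\operatorname{dist}(\theta+r\varepsilon,\Omega)$ is convex in $r$ and vanishes at $r=0$. So $N$ is nondecreasing, and $h(r)=E_{r,\theta}\|y-\hat\theta\|^2$ is convex. Stein's identity gives $h'(r)=2rE_{r,\theta}(n-D)$. Since $h(r)\le rh'(r)/2$ by Corollary 1 of Meyer and Woodroofe (2000), and $rh'(r)\le h(2r)$ by convexity,

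$$N(r)\le\mathrm{df}(r)\le2N(2r).\tag{5}$$

The infimum defining $N$ is unchanged if taken over all $\theta\in\mathbb R^n$. Indeed, $\theta^*=E\hat\theta(\theta+r\varepsilon)$ lies in $\Omega$, and $\theta^*+r\varepsilon-\hat\theta(\theta+r\varepsilon)$ is the residual at $\theta$ with its mean removed.

Fix $r$ with $N=N(r)>0$. Choose a point of $\Omega$ at which $h(r)\le r^2(\sqrt N+1)^2$, and move it to the origin. Let

$$F(s)=\operatorname{dist}\Big(y,\frac sr\,\Omega\Big),\qquad\tilde\sigma=\inf\{s>0:F(s)\le s\sqrt N\}.$$

For a linear model, $\tilde\sigma^2$ is the residual mean square.

PROPOSITION 1. *Let $\sigma,x>0$. Each of the inequalities*

$$\tilde\sigma\ge\sigma-\frac{(1+x)\sigma}{\sqrt N},\qquad\tilde\sigma\le\sigma+r+\frac{(1+x)\sigma}{\sqrt N}$$

*has probability at least $1-e^{-x^2/2}$, the first for every $\theta\in\mathbb R^n$ and the second for every $\theta\in\Omega$.*

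PROOF. The variable $F(\sigma)=(\sigma/r)\operatorname{dist}(r\theta/\sigma+r\varepsilon,\Omega)$ has second moment at least $\sigma^2N$ and is $\sigma$-Lipschitz in $\varepsilon$. So its variance is at most $\sigma^2$, and Gaussian concentration gives $F(\sigma)\ge\sigma(\sqrt N-1-x)$ with the stated probability. If $\theta\in\Omega$, then $\theta+(\sigma/r)\Omega\subseteq(1+\sigma/r)\Omega$. Therefore

$$F(\sigma+r)\le(\sigma/r)\operatorname{dist}(r\varepsilon,\Omega)\le\sigma(\sqrt N+1+x)$$

with the stated probability. Both assertions follow, because $F$ is nonincreasing. □

THEOREM 1. *Let $\rho=\sup\{r\le1:r^2\mathrm{df}(r)\le1\}$. Then*

$$c\rho^2\le e(\Omega)\le e_+(\Omega)\le C\rho.$$

*For a sequence of closed convex sets $\Omega_n\subseteq\mathbb R^n$, some estimator of $\sigma^2$ is consistent uniformly in $\theta\in\Omega_n$ and $1\le\sigma^2\le2$ if and only if*

$$\inf_{\theta\in\Omega_n}E_{r,\theta}(n-D)\to\infty\qquad\text{for every }r>0.\tag{6}$$

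PROOF. For the upper bound, suppose that $\rho<1/2$. Then $N(4\rho)\ge\mathrm{df}(2\rho)/2\ge1/(8\rho^2)$. Apply Proposition 1 with $r=4\rho$, truncate $\tilde\sigma$ to $[1,\sqrt2]$, and square it. This also gives uniform consistency if $\rho_n\to0$.

For the lower bound, let $r\le1$ and $r^2\mathrm{df}(r)\le1$. Some $\theta\in\Omega$ has $h(r)\le2$, and hence $h(r/4)\le1/8$. Let $\pi_1$ be the law of $\hat\theta(\theta+r\xi/4)$. By convexity, the relative entropy of $\pi_1*\gamma_1$ with respect to $N(\theta,(1+r^2/16)I)$ is at most $h(r/4)/2\le1/16$. So $e\ge r^2/32$ by (4).

Finally, (5) shows that $\mathrm{df}(r')\ge\mathrm{df}(r)/2$ whenever $r'\ge2r$. It follows that $\rho_n\to0$ is equivalent to (6). □

Both bounds are attained. For a linear model, $e$ is of order $\rho=(n-p)^{-1/2}$. For a ball of radius $t\sqrt n$, with $n^{-1/4}\le t\le1$, $\rho$ is of order $t$, while $\|y\|^2/n$ has error $O(t^2)$. A finer quantity is therefore needed for the rate.

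*Hidden priors.* A compactly supported prior is *hidden* if the maximal correlation between $\theta$ and $\theta+\varepsilon$ is at most $2^{-1/2}$. Equivalently, $\operatorname{Var}E(T\mid\theta)\le E\operatorname{Var}(T\mid\theta)$ for every square integrable $T=T(\theta+\varepsilon)$. The prior is *hidden at level $v$* if $\theta/\sqrt v$ is hidden. If $f(x)=ET(x+\varepsilon)$, then the Hermite expansion gives

$$ET(x+\varepsilon)^2=\sum_{i\ge0}\frac{\|\nabla^if(x)\|^2}{i!}.\tag{7}$$

So a prior is hidden if and only if, for all such $f$,

$$\operatorname{Var}f(\theta)\le\sum_{i\ge1}\frac{E\|\nabla^if(\theta)\|^2}{i!}.\tag{8}$$

A Poincaré inequality with constant one is sufficient for (8). However, hidden priors may also be discrete.

LEMMA 1. *The covariance of a hidden prior is at most $I$. Products of hidden priors are hidden, and so are their images under affine maps with Lipschitz constant at most one. A prior whose support has diameter at most $1/2$ is hidden.*

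PROOF. For the first assertion, take $f$ linear in (8). The maximal correlation for a product of independent pairs is the largest of the individual ones [Witsenhausen (1975)]. Maximal correlation cannot increase under processing, and $B\theta+\varepsilon$ can be simulated from $\theta+\varepsilon$ when $BB'\le I$. Finally, the squared maximal correlation is at most the $\chi^2$ divergence of the joint law from the product of its marginals. By convexity, this is at most $E\exp\|\theta_1-\theta_2\|^2-1\le e^{1/4}-1<1/2$, where $\theta_1,\theta_2$ are independent draws. □

Let $\mathscr H(\Omega)$ be the set of covariance matrices of hidden priors on $\Omega$. Define

$$\nu(\Omega)=\max\{k\le n:\text{every }\Sigma\in\mathscr H(\Omega)\text{ has at least }k\text{ eigenvalues}\le k^{-1/2}\}.$$

By Lemma 1, $\nu\ge1$. For a subspace of dimension $p<n$, $\nu=n-p$. This follows by restricting the standard normal law on the subspace to a large ball, which gives a prior with Poincaré constant at most one.

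*Refitting.* A *$(k,b)$ selection rule* for $\Omega$ is a randomized function of $z\sim N(\theta,4I)$ whose value is an affine subspace $L$ of dimension $n-k$, and for which

$$P_\theta\{\operatorname{dist}^2(\theta,L)\le b\}\ge0.9\qquad\text{for all }\theta\in\Omega.$$

Thus $L$ is a linear model with $k$ residual degrees of freedom and lack of fit at most $b$.

Let $\mathscr S$ be a grid in $[1,2]$ with at most $C\sqrt n$ points and mesh at most $n^{-1/2}/100$. For $s\in\mathscr S$, let $y^\pm=y\pm\sqrt s\,\xi$. Apply the rule to $y^++\sqrt{4-2s}\,\xi_1$ to obtain $L_s$, and let $Q_s=\operatorname{dist}^2(y^-,L_s)$. Define

$$\tilde\sigma^2=\min\Big\{s\in\mathscr S:\frac{Q_s}{2k}\le s+\frac bk+\frac{30}{\sqrt k}\Big\},\tag{9}$$

with the value 2 if the set is empty.

PROPOSITION 2. *If $\Omega$ has a $(k,b)$ selection rule, then the estimator (9) shows that*

$$e_+(\Omega)\le C\Big(\frac bk+\sqrt{\frac{\log n}k}\Big).$$

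PROOF. Suppose that $\theta\in\Omega$ and $\sigma^2=s\in\mathscr S$. Then $y^+$ and $y^-$ are independent $N(\theta,2sI)$. Given a successful selection, $Q_s$ has mean at most $2sk+b$ and variance at most $32k+16b$. By Chebyshev's inequality, $s$ belongs to the set in (9) with probability at least $0.81$. Rounding $\sigma^2$ to the grid changes probabilities by at most $0.01$, by (3). This gives the first part of (2).

Now let $\theta$ be arbitrary and $s<\sigma^2$. Given $y^+$, the vector $y^-$ is normal with covariance $wI$, where

$$4\ge w=\frac{4s\sigma^2}{s+\sigma^2}\ge2s+\tfrac23(\sigma^2-s).$$

So $Q_s$ is stochastically at least $w\chi_k^2$. Since $P\{\chi_k^2\le k-2\sqrt{kx}\}\le e^{-x}$, the probability is at least $3/4$ that $Q_s\ge wk-C\sqrt{k\log n}$ for all such $s$. On this event, every member of the set in (9) satisfies $\sigma^2-s\le3b/k+C\sqrt{(\log n)/k}$. □

The next theorem states that, up to logarithms, no other method does better. It is proved in Section 4.

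THEOREM 2. *For every nonempty closed convex $\Omega\subseteq\mathbb R^n$, with $\nu=\nu(\Omega)$,*

$$\frac{c}{\sqrt\nu\,\log^6n}\le e_+(\Omega)\le\frac{C\log^2n}{\sqrt\nu}.$$

*Moreover, $\Omega$ has a $(\nu,C\sqrt\nu\log^2n)$ selection rule, and (9) with this rule attains the upper bound.*

Some unbounded factor is necessary on the left. For the cube $[-1,1]^n$, independent coordinates $\pm1/4$ show that $\nu\le256$, but (6) holds, so that $e_+\to0$.

*Estimators that rely on the restriction.* Let

$$\delta(\Omega)=\sup\{t\le1:\|\Sigma_1-\Sigma_0-tI\|\le1\text{ for some }\Sigma_0,\Sigma_1\in\mathscr H(\Omega)\}.$$

Clearly $\delta\ge n^{-1/2}$. This is a modulus of continuity in the spirit of Donoho and Liu (1991), with hidden priors in place of parameter values. The following result is proved in Section 5.

THEOREM 3. *For every nonempty closed convex $\Omega\subseteq\mathbb R^n$,*

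$$\frac{c\,\delta(\Omega)}{\log^6n}\le e(\Omega)\le C\,\delta(\Omega)\log^3n.$$

EXAMPLE. The rates in Theorems 2 and 3 can differ by a power of $n$. Let $n=q^3$, and let $K$ be the convex hull of the vectors with $q^2$ entries $\pm1$ and the others zero. Let $B$ be symmetric, with zero diagonal and independent random entries $\pm c/\sqrt n$ above it. If $c$ is small, then with positive probability $B$ has operator norm at most $1/2$ and $|u'Bv|\le C\sqrt{n\log n}$ for all $u,v\in K$. The latter follows from Hoeffding's inequality, since there are at most $(2n)^{2q^2}$ pairs of vertices.

Fix such a $B$, and let $\Omega=(I+B)^{-1/2}K$. Then $z=(I+B)^{1/2}y$ has a mean $\beta\in K$, and $z'Bz$ has mean $\beta'B\beta+\sigma^2c^2(n-1)$ and variance $O(n)$. So $e(\Omega)\le C\sqrt{(\log n)/n}$.

On the other hand, divide the coordinates into $q^2$ groups of size $q$, and let $\beta$ have one entry $\pm1/4$, with random place and sign, in each group. By Lemma 1, $(I+B)^{-1/2}\beta/2$ is hidden. Its covariance is at least $I/(96q)$, so that $e_+(\Omega)\ge cn^{-1/3}/\log^6n$.

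**3. Monotone regression.** For the full monotone cone, $\mathrm{df}(r)=0$, so a bound on the range is needed. Let

$$\Omega_V=\{\theta:\theta_1\le\cdots\le\theta_n\le\theta_1+V\}.$$

The results of Meyer and Woodroofe (2000) give the rate $n^{-1/2}$ when $V=o(n^{1/4})$. The difference estimator of Rice (1984) has maximum bias of order $V^2/n$, and so has the same limitation. Up to logarithms, the true threshold is $V=n^{5/8}$.

THEOREM 4. *Let $1\le V\le n$ and $t=n^{-1/2}+(V/n)^{4/3}$. Then*

$$ct/\log^6n\le e(\Omega_V)\le e_+(\Omega_V)\le Ct\log n.$$

PROOF. Let $h=\lceil(n/V)^{2/3}\rceil$. For the lower bound, divide the indices into consecutive blocks with lengths in $[h,2h)$. On a block of length $m$, let $u_j$ consist of $j$ zeros followed by $m-j$ entries equal to $\sqrt m/(4h)$, and let $J$ be uniform on $\{1,\dots,m\}$. One prior chooses $u_{J-1}$ or $u_J$ with equal probabilities, and the other chooses their average. Both have diameter at most $1/2$. Since $u_{J-1}$ and $u_J$ differ only in coordinate $J$, the covariances differ by $I/(64h^2)$.

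Take the blocks to be independent, and raise each one by the sum of the heights $\sqrt m/(4h)$ of its predecessors. The total rise is at most $nh^{-3/2}\le V$. By Lemma 1, $\delta(\Omega_V)\ge1/(64h^2)$, and Theorem 3 applies.

For the upper bound, $n$ may be supposed large. Form $M=\lfloor n/(2h)\rfloor$ consecutive blocks of length $2h$, with averages $\bar\theta_j$. For $1<j<M$, the range of $\theta$ on block $j$ is at most $\Delta_j=\bar\theta_{j+1}-\bar\theta_{j-1}$. Since $\sum_j\Delta_j\le2V$, at least half of the $\Delta_j$ are at most $4V/(M-2)\le C/\sqrt h$. With probability $0.9$, all the estimates $\bar z_{j+1}-\bar z_{j-1}$ are within $C\sqrt{(\log n)/h}$ of their means.

Select the $\lfloor(M-2)/2\rfloor$ blocks with the smallest estimates. Define $L$ by the equations $\theta_{2i-1}=\theta_{2i}$ for the pairs in these blocks. There are $k\ge cn$ equations, and on the event above,

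$$\operatorname{dist}^2(\theta,L)\le\sum_{j\text{ selected}}\Delta_j^2\le Ck(\log n)/h^2.$$

Now apply Proposition 2. □

The symmetric set $\Omega_V-\Omega_V$ behaves differently. If $V$ divides $n$, it supports the hidden prior with one random spike $\pm1/4$ in each of $V$ equal blocks. Hence $e(\Omega_V-\Omega_V)\ge c(V/n)/\log^6n$.

**4. Proof of Theorem 2.** There are two ingredients. The first is that a hidden prior can imitate normal noise without leaving its convex hull. The second is that a noisy observation can resolve any prior into pieces that are nearly hidden.

*Imitating noise.* The construction uses weighted averages of independent draws. The weights move so that the covariance changes while many higher cumulants stay fixed. The error is controlled by a cumulant expansion, as in Barbour (1986), and by iterating (8), much as Fathi (2021) iterates the Poincaré inequality.

PROPOSITION 3. *There is a number $\kappa$, depending only on $n$, with $c/\log^6n\le\kappa\le0.01$, for which the following holds. If $\pi$ is hidden with covariance $\Sigma$, then there are priors $\pi'$ and $\pi''$ on the convex hull of its support such that*

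$$\mathrm{TV}[\pi'*N(0,I),\ \pi''*N(0,I+\kappa\Sigma)]\le0.01.$$

PROOF. Suppose that $\pi$ has mean zero, and let $m=\lceil C\log n\rceil$ with $C$ large. For distinct $x_1,\dots,x_m$, let $\ell_j=\prod_{i\ne j}x_i/(x_i-x_j)$, the value at zero of the $j$th Lagrange polynomial. At $x_i=i^2$,

$$|\ell_j|=\frac{2(m!)^2}{(m-j)!(m+j)!}\le2.$$

Since $\sum_ii^{-2}$ and $\sum_{i\ne j}|i^2-j^2|^{-1}$ are at most $\pi^2/3$, the bound $|\ell_j|\le C$ holds whenever $|x_i-i^2|\le1/4$ for all $i$. So the system $x_j\dot x_j=\ell_j$, $x_j(0)=j^2$, has a solution in this region for $0\le t\le t_0$, where $t_0\le0.01$ is a positive absolute constant.

Let $\lambda_j=x_j/(2m^3)$ and $a=(2m^3)^{-2}$. Then $0<\lambda_j\le1/m$, $\sum_j\lambda_j\le1$ and $\sum_j|\dot\lambda_j|\le C$. By Lagrange interpolation,

$$\sum_j\dot\lambda_j\lambda_j=a,\qquad\sum_j\dot\lambda_j\lambda_j^k=0,\quad2\le k\le m.\tag{10}$$

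Let $\theta_1,\dots,\theta_m$ be independent draws from $\pi$, and let $X_t=\sum_j\lambda_j(t)\theta_j$. This lies in the convex hull of the support, because the origin does. Take $\pi'$ and $\pi''$ to be the laws of $X_{t_0}$ and $X_0$, and let $\kappa=2at_0$.

For a measurable $T$ with $0\le T\le1$, let $u_t=T*N(0,I+2a(t_0-t)\Sigma)$. It suffices to bound

$$\frac d{dt}Eu_t(X_t)=\sum_j\dot\lambda_jE\langle\theta_j,\nabla u_t(X_t)\rangle-aE\langle\Sigma,\nabla^2u_t(X_t)\rangle.\tag{11}$$

Fix $t$ and $j$, and condition on $w=\sum_{i\ne j}\lambda_i\theta_i$. Write $\lambda=\lambda_j$, $\theta=\theta_j$ and $F(x)=\nabla u_t(\lambda x+w)$. By (7), $\|\nabla^kF\|^2\le\lambda^{2k}(k+1)!$.

There is a unique polynomial map $P$ of degree at most $m$ for which $E\nabla^kP(\theta)=E\nabla^kF(\theta)$, $0\le k\le m$, since these equations are triangular in the coefficients. Consequently,

$$E\langle\theta,P(\theta)\rangle=\sum_{k=0}^m\Lambda_k[E\nabla^kF(\theta)],\tag{12}$$

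where the $\Lambda_k$ are linear functionals that depend only on $\pi$. Testing with affine maps shows that $\Lambda_0=0$ and $\Lambda_1[B]=\langle\Sigma,B\rangle$.

Let $R=F-P$ and $A_k=E\|\nabla^kR(\theta)\|^2$. Since $\lambda<1$, every entry of $\nabla^kR$ is the convolution of $\gamma_1$ with the sum of a bounded function and a polynomial. For $k\le m$, the entries have mean zero. So (8) gives

$$A_k\le\sum_{i\ge1}\frac{A_{k+i}}{i!}\le A_{k+1}+\cdots+A_m+S,\qquad k\le m,$$

where

$$S=\sum_{i\ge0}\frac{A_{m+1+i}}{i!}\le\frac{\lambda^{2m+2}(m+2)!}{(1-\lambda^2)^{m+3}}\le Cm^{-m}.$$

By backward induction, $A_0\le2^mS$. Since $E\|\theta\|^2\le n$, it follows that $|E\langle\theta,R(\theta)\rangle|\le C\sqrt n\,(2/m)^{m/2}$. Averaging (12) over $w$ now yields

$$E\langle\theta_j,\nabla u_t(X_t)\rangle=\sum_{k=1}^m\lambda_j^k\,\Lambda_k[E\nabla^{k+1}u_t(X_t)]+O\big(\sqrt n\,(2/m)^{m/2}\big).$$

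The coefficients of $\lambda_j^k$ do not depend on $j$. By (10), the main terms in (11) cancel. What remains is at most $C\sqrt n\,(2/m)^{m/2}\le0.01$ in absolute value. □

PROOF OF THE LOWER BOUND. Let $t=(\nu+1)^{-1/2}$. There is a hidden prior on $\Omega$ whose covariance $\Sigma$ has at most $\nu$ eigenvalues less than or equal to $t$. If $B$ is the positive part of $\Sigma-tI$, then $\|\Sigma-tI-B\|\le t\sqrt\nu\le1$. By Proposition 3 and (3),

$$\mathrm{TV}[\pi'*\gamma_1,\ \pi''*N(0,\kappa B)*\gamma_{1+\kappa t}]\le0.02.$$

Since $\pi'$ is supported on $\Omega$, (4) gives $e_+\ge\kappa t/2$. □

*Resolving a prior.* Conditioning on a Gaussian observation is known to reduce the covariance of a prior [Eldan (2020); El Alaoui and Montanari (2022)]. Here all functions of $\theta$ must be controlled, and for this only a chosen part of each observation is revealed.

Below, $I(\cdot\,;\cdot)$ is mutual information, random vectors have finite second moments, and $U$ and $W$ take finitely many values. A variable is *generated from $Y$* if it is a function of $Y$ and independent randomness. Let

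$$g_v(X;U)=I(X+\sqrt v\,\varepsilon;U)-\tfrac14I(X;U),\qquad G_v(X)=\sup_Ug_v(X;U).$$

This is an information bottleneck functional [Tishby, Pereira and Bialek (1999)]. It depends only on the law of $X$, and it is nonnegative and nonincreasing in $v$. Let $G_v(X\mid W)$ be its average over the conditional laws of $X$ given $W$. Using $(W,U)$ as a competitor in the supremum, the chain rule gives

$$G_v(X\mid W)\le G_v(X)-g_v(X;W)\le G_v(X)+\tfrac14I(X;W).\tag{13}$$

Recall also that, for any fixed $x$,

$$I(X+\sqrt v\,\varepsilon;X)\le E\|X-x\|^2/(2v).\tag{14}$$

LEMMA 2. (a) *For jointly distributed $X$ and $X'$, and $s>0$,*

$$G_{v+s}(X')\le G_v(X)+E\|X-X'\|^2/(2s).$$

(b) *Let $Y=X+\sqrt a\,\xi$ and $v\ge a$. If $W$ is generated from $Y$, then $g_{v+3a}(Y;W)\le g_v(X;W)$. Further,*

$$G_{v+a}(X)\le G_v(Y),\qquad G_{v+3a}(Y)\le G_v(X).$$

PROOF. Let $Z=X+\sqrt v\,\varepsilon_1$ and $Z'=X'-X+\sqrt s\,\varepsilon_2$. For any $U$, $I(Z+Z';U)\le I(Z;U)+I(Z';U\mid Z)$, and the last term is at most $I(Z';X'-X)$. So (14) gives, for $v\ge0$,

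$$I(X'+\sqrt{v+s}\,\varepsilon;U)\le I(X+\sqrt v\,\varepsilon;U)+E\|X-X'\|^2/(2s).\tag{15}$$

This is a form of the shifted composition rule of Altschuler and Chewi (2023). If $U$ is generated from $X'$, then $I(X;U)\le I(X';U)$, and (a) follows.

For (b), use Talagrand's (1996) inequality: a law with relative entropy $K$ with respect to $\gamma_1$ can be coupled to $\gamma_1$ with mean squared distance at most $2K$. Apply it to the law of $\xi$ given $(X,W)$. This produces a standard normal $\xi'$, independent of $(X,W)$, with

$$E\|\xi-\xi'\|^2\le2I(\xi;X,W)=2[I(Y;W)-I(X;W)].$$

Now apply (15) to $Y$ and $X+\sqrt a\,\xi'$, with $v-a$ and $4a$ in place of $v$ and $s$. The result is

$$I(Y+\sqrt{v+3a}\,\varepsilon;W)\le I(X+\sqrt v\,\varepsilon;W)+\tfrac14[I(Y;W)-I(X;W)].$$

This proves the first and last inequalities in (b). For the remaining one, let $U$ be generated from $X$. Then $I(Y;U)\le I(X;U)$, so that $g_{v+a}(X;U)\le g_v(Y;U)$. □

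From now on, let $\alpha=10^{-4}$, $J=\lceil\log_2(n/\alpha)\rceil$ and $\tau=(J+1)(4J+1)\le C\log^2n$.

PROPOSITION 4. *For every $X$ and $s>0$, there is a $W$, generated from $X+\sqrt s\,\varepsilon$, for which $G_{\tau s}(X\mid W)\le\alpha$.*

PROOF. First let $Y=X+\sqrt a\,\xi$ and $v\ge a$. Then some $W$ generated from $Y$ satisfies

$$G_{v+4a}(X\mid W)\le\tfrac12G_v(X).\tag{16}$$

Indeed, if $G_{v+3a}(Y)\le G_v(X)/2$, then a constant $W$ will do, by Lemma 2(b). Otherwise some $W$ generated from $Y$ has $g_{v+3a}(Y;W)>G_v(X)/2$. Then $g_v(X;W)>G_v(X)/2$ by Lemma 2(b), and (16) follows from (13).

Now split the observation into $Y_0,\dots,Y_J$, each with variance $a=(J+1)s$. Round $Y_0$ to a finite-valued $W_0$ with $E\|X-W_0\|^2\le2na$. By (14), $G_a(X\mid W_0)\le n$. Apply (16) to $Y_1,\dots,Y_J$ in turn, each time conditionally on the variables already generated. The resulting $W=(W_0,\dots,W_J)$ satisfies $G_{(4J+1)a}(X\mid W)\le2^{-J}n\le\alpha$. □

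The connection between $G$ and hidden priors rests on an envelope argument of the kind used by Anantharam, Gohari, Kamath and Nair (2013).

LEMMA 3. *If $X$ has a finitely supported law $\pi$, then some prior $\mu$, supported within the support of $\pi$, is hidden at level $v$ and satisfies $\mathrm{TV}(\mu,\pi)\le\sqrt{2G_v(X)}$.*

PROOF. Let $Z=X+\sqrt v\,\varepsilon$, and let $\pi_U$ be the law of $X$ given $U$. Then

$$I(Z;U)-\tfrac12I(X;U)=\Phi(\pi)-E\Phi(\pi_U),$$

where $\Phi(\mu)$ is the differential entropy of $\mu*\gamma_v$ minus half the entropy of $\mu$. The function $\Phi$ is continuous on a finite-dimensional simplex, so the convex hull of its graph is compact. Hence some finite-valued $U$ maximizes the displayed expression. The maximum is nonnegative, and therefore $I(X;U)\le4g_v(X;U)\le4G_v(X)$. Choose a value $\mu$ of $\pi_U$ whose relative entropy with respect to $\pi$ is at most $I(X;U)$. Pinsker's inequality gives the bound on $\mathrm{TV}(\mu,\pi)$.

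Now let $X\sim\mu$ and $Ef(X)=0$. Let $U'=\pm1$ with conditional probabilities $[1\pm tf(X)]/2$. Then $I(Z;U')\le I(X;U')/2$, since otherwise refining $U$ would increase the maximum. Comparing the terms of order $t^2$ gives $E\{E[f(X)\mid Z]^2\}\le Ef(X)^2/2$. This is the required bound on the maximal correlation. □

PROOF OF THE UPPER BOUND. Let $\theta$ have a finitely supported prior on $\Omega$, let $z=\theta+2\varepsilon$, and let $v=4\tau$. Proposition 4 and Lemma 3 provide a $W$, generated from $z$, and priors $\mu_w$ on $\Omega$, hidden at level $v$, such that

$$E\,\mathrm{TV}[\mu_W,\mathscr L(\theta\mid W)]\le\sqrt{2\alpha}\le0.02.$$

Shrinking $\mu_w$ toward its mean by the factor $v^{-1/2}$ gives a hidden prior on $\Omega$. So the covariance of $\mu_w$ has $\nu$ eigenvalues at most $v/\sqrt\nu$. Let $L_w$ be the affine subspace through the mean of $\mu_w$ orthogonal to the corresponding eigenvectors. Under $\mu_w$, the expectation of $\operatorname{dist}^2(\theta,L_w)$ is at most $v\sqrt\nu$. With $b=50v\sqrt\nu$, Markov's inequality gives

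$$P\{\operatorname{dist}^2(\theta,L_W)>b\}\le0.04.$$

It remains to remove the prior. In a dominated experiment with a compact metric decision space and a bounded lower semicontinuous loss, the minimax risk of randomized rules is the supremum of the Bayes risks over finitely supported priors [Le Cam (1986), Chapter 2]. Take as decision space the one-point compactification of the affine subspaces of dimension $n-\nu$. Take as loss the indicator that $\operatorname{dist}^2(\theta,L)>b$, with loss one at infinity. The minimax risk is then at most $0.04$, so that a $(\nu,b)$ selection rule exists. Proposition 2 completes the proof. □

**5. Proof of Theorem 3.** For the lower bound, let $\pi_0$ and $\pi_1$ be hidden priors on $\Omega$ with $\|\Sigma_1-\Sigma_0-tI\|\le1$. Two applications of Proposition 3 and one of (3) show that consecutive members of the list

$$\begin{gathered}\pi_1'*\pi_0''*\gamma_4,\qquad\pi_1''*\pi_0''*N(0,4I+\kappa\Sigma_1),\\ \pi_1''*\pi_0''*N(0,(4+\kappa t)I+\kappa\Sigma_0),\qquad\pi_1''*\pi_0'*\gamma_{4+\kappa t}\end{gathered}$$

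are within $0.01$ in total variation. After division by two, the first and last have signals in $\Omega$ and noise variances $1$ and $1+\kappa t/4$. So $e\ge\kappa t/8$ by (4).

The upper bound requires two lemmas. The first shows that hidden priors which are hard to distinguish have nearly matching covariances.

LEMMA 4. *If $\mu_0$ and $\mu_1$ are hidden, $0\le t\le1$ and $\mathrm{TV}(\mu_1*\gamma_1,\mu_0*\gamma_{1+t})\le1/2$, then their covariances satisfy $\|\Sigma_1-\Sigma_0-tI\|\le C$.*

PROOF. By Chebyshev's inequality, if a statistic has standard deviation at most $s$ under both mixtures, then its two means differ by at most $6s$. The mixtures have covariances at most $3I$, so their means satisfy $\|m_1-m_0\|\le C$.

Now let $T(z)=(z-m_1)'A(z-m_1)$, where $A$ is symmetric and $\|A\|=1$. By Lemma 1, $\mu_0$ is also hidden at level $1+t$. So, under either mixture, the Gaussian Poincaré inequality gives

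$$\operatorname{Var}T\le2E\operatorname{Var}(T\mid\theta)\le4E\|\nabla T\|^2\le C.$$

The two means of $T$ differ by $\langle A,\Sigma_1-\Sigma_0-tI\rangle+O(1)$. Take the supremum over $A$. □

The second lemma extracts hidden priors from arbitrary ones. Conditioning makes the signal dependent on the extra noise, and Proposition 1 is used to absorb the dependent part into a dilation of $\Omega$.

LEMMA 5. *Let $s\ge1$ and $0<\eta\le1$. If finitely supported priors $\pi_0,\pi_1$ on $\Omega$ satisfy $\mathrm{TV}(\pi_1*\gamma_s,\pi_0*\gamma_{s+\eta})\le\alpha$, then $\eta\le Cs\,\delta(\Omega)\log^2n$.*

PROOF. Let $r=(\sqrt{s+\eta}-\sqrt s)/2$. If $N(r)>0$, apply Proposition 1 with $x=2$. Its upper bound at $\sigma^2=s$ and its lower bound at $\sigma^2=s+\eta$ must be compatible, because the two mixtures are close. This gives $r^2N(r)\le72s$. After a translation, therefore,

$$0\in\Omega,\qquad E\operatorname{dist}^2(r\varepsilon,\Omega)\le73s.\tag{17}$$

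Let $H$ be 0 or 1 with equal probabilities, and let $\theta\sim\pi_H$. Put $X=\theta$ if $H=1$, and $X=\theta+\sqrt\eta\,\xi$ if $H=0$. Let $Y$ and $Z$ be independent $N(X,2sI)$ observations of $X$. Their average is sufficient, so the two laws of $(Y,Z)$ given $H$ are within $\alpha$ in total variation. In particular, $I(Y,Z;H)\le\alpha$.

By Proposition 4, some $W$ generated from $Y$ has $G_v(X\mid W)\le\alpha$, where $v=2s\tau$. Conditional applications of Lemma 2(b) and (13) give

$$\begin{aligned}G_{v+8s}(X\mid W,H)&\le G_{v+6s}(Z\mid W,H)\\&\le G_{v+6s}(Z\mid W)+\tfrac14I(Z;H\mid W)\\&\le G_v(X\mid W)+\tfrac14\alpha\le2\alpha.\end{aligned}$$

Let $X'=E(X\mid\theta,Y,H)$. If $H=1$, then $X'=X=\theta$. If $H=0$, then

$$X'=\theta+r'\zeta,\qquad\zeta=\frac{Y-\theta}{\sqrt{2s+\eta}},\qquad r'=\frac\eta{\sqrt{2s+\eta}}\le4r.$$

In this case $\zeta$ is standard normal, and $X-X'$ is independent of $(\theta,Y,W)$ with law $\gamma_{\eta'}$, where $\eta'=2s\eta/(2s+\eta)\ge2\eta/3$. Hence $G_{v+9s}(X'\mid W,H)\le2\alpha$, by Lemma 2(b).

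The vector $\theta+(r'/r)\hat\theta(r\zeta)$ lies in $5\Omega$. Rounding it and using (17) gives a finite-valued function $X''$ of $(\theta,Y,H)$, with values in $5\Omega$, such that $E\|X'-X''\|^2\le C_1s$ for an absolute constant $C_1$. Let $v'=v+25s+C_1s/\alpha$. By Lemma 2(a), $G_{v'}(X''\mid W,H)\le3\alpha$. Lemma 3 then provides priors $\mu_{wh}$ on $5\Omega$, hidden at level $v'$, with

$$E\,\mathrm{TV}[\mu_{WH},\mathscr L(X''\mid W,H)]\le\sqrt{6\alpha}.$$

The same values $w$ occur for both values of $h$, because the two laws of $Y$ are equivalent.

Let $Q_{w1}=\mu_{w1}*\gamma_{v'}$ and $Q_{w0}=\mu_{w0}*\gamma_{v'+\eta'}$, and add noise to $Z$ to obtain $Z'\sim N(X,v'I)$. Replacing $X'$ by $X''$ in $Z'$ costs at most $E\|X'-X''\|/\sqrt{v'}\le\sqrt\alpha$ in total variation. So

$$E\,\mathrm{TV}[Q_{WH},\mathscr L(Z'\mid W,H)]\le4\sqrt\alpha.$$

The two laws of $(W,Z')$ given $H$ are within $\alpha$. By the triangle inequality,

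$$E[\mathrm{TV}(Q_{W1},Q_{W0})\mid H=1]\le8\sqrt\alpha+2\alpha<\tfrac12.$$

Choose $w$ with $\mathrm{TV}(Q_{w1},Q_{w0})<1/2$, and rescale by $1/\sqrt{v'}$. Since $v'\ge25$ and $0\in\Omega$, this gives two hidden priors on $\Omega$ to which Lemma 4 applies, with $t=\eta'/v'$. Shrinking both by a further absolute factor shows that $\delta(\Omega)\ge ct\ge c\eta/(s\log^2n)$. □

PROOF OF THE UPPER BOUND. Let $M=\lceil C\log n\rceil$ with $C$ large, and let $s=2M$. Let $\eta_*\le C\delta(\Omega)\log^3n$ be the bound in Lemma 5. Consider points $s_1<s_0$ of the grid $\mathscr S$ with $\eta=s_0-s_1>\eta_*$.

If the convex hulls of two dominated families are at total variation distance at least $\alpha$, then some test separates the families by $\alpha$ [Kraft (1955)]. So Lemma 5 provides $0\le\varphi\le1$ and a number $p$ such that $u=\varphi*\gamma_s$ satisfies

$$u(\theta)\le p-\alpha/2,\qquad Eu(\theta+\sqrt\eta\,\xi)\ge p+\alpha/2\qquad\text{for all }\theta\in\Omega.$$

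Add noise of variance $2-s_1$ to $y$, split the result into $M$ parts as if its variance were 2, and compare the average of $\varphi$ over the parts with $p$. The parts are independent $N(X,sI)$ given $X$, where $X=\theta$ if $\sigma^2=s_1$ and $X=\theta+\sqrt\eta\,\xi$ if $\sigma^2=s_0$. The function $u$ is $s^{-1/2}$-Lipschitz. By Gaussian concentration and Hoeffding's inequality, this test between $s_1$ and $s_0$ has error probabilities at most $2e^{-cM}\le1/(100|\mathscr S|)$.

Let $\tilde\sigma^2$ be the smallest grid point that wins its tests against all grid points farther than $\eta_*$ away, or 2 if there is none. If $\sigma^2\in\mathscr S$, then $\sigma^2$ wins all of its tests with probability at least $0.99$, and then $|\tilde\sigma^2-\sigma^2|\le\eta_*$. Rounding $\sigma^2$ to the grid changes probabilities by at most $0.01$. Thus $e(\Omega)\le\eta_*+n^{-1/2}\le C\delta(\Omega)\log^3n$. □
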